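# THE BREGMAN EXTRAGRADIENT METHOD WITH A REVERSED STEP-SIZE RULE: CYCLES AND WORST-CASE RATES UNDER AREA CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive step-size rule of Jantakarn and Kaewcharoen evaluates Bregman distances in the order opposite to that of the Bregman Lipschitz-type condition. We study what this rule guarantees for equilibrium problems given by skew affine operators. If the kernel is area convex and the initial step is small, the rule never changes the step. Nevertheless, the extragradient iterates can cycle, and their averages can converge to a non-solution, even for a bilinear game on a rectangle. For area-convex problems with normalized constants, we prove that the worst-case gap of the averages under the best constant step is $n^{-2/3}$, up to logarithmic factors. If the constraint set is the domain of the Legendre kernel and the step is fixed, the worst case over all dimensions has exact order $1/\log n$. Thus area convexity does not give the unmodified method the $O(1/n)$ rate of Sherman's algorithm.

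**Keywords.** Area convexity; Bregman extragradient method; Equilibrium problem; Mirror prox; Self-adaptive step size.

## 1. Introduction

Let $C$ be a closed convex subset of a real reflexive Banach space $E$, and let $G:C\times C\to\mathbb R$. The equilibrium problem of Blum and Oettli [2] asks for $x^*\in C$ such that
$$G(x^*,y)\ge0,\quad\forall y\in C. \tag{1.1}$$
Given a kernel $f$ with Bregman distance $D_f$, the extragradient step from $x_n$ is
$$\begin{cases}y_n=\arg\min\{\lambda_nG(x_n,y)+D_f(y,x_n):y\in C\},\\ z_n=\arg\min\{\lambda_nG(y_n,y)+D_f(y,x_n):y\in C\}.\end{cases}\tag{1.2}$$
For variational inequalities, the iteration $x_{n+1}=z_n$ is Nemirovski's mirror prox [10].

Put $\Delta(x,y,z)=G(x,z)-G(x,y)-G(y,z)$. In 2018, Eskandani et al. [6] studied (1.2) under the Bregman Lipschitz-type condition
$$\Delta(x,y,z)\le c_1D_f(y,x)+c_2D_f(z,y).\tag{1.3}$$
In 2022, Jantakarn and Kaewcharoen [8] combined (1.2) with a hybrid projection and a rule that does not use $c_1,c_2$. For one bifunction, with $\mu\in(0,1)$ and $\Delta_n=\Delta(x_n,y_n,z_n)$, the rule is
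$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \dfrac{\mu\,(D_f(x_n,y_n)+D_f(y_n,z_n))}{\Delta_n}\Big\},&\Delta_n\ne0,\\ \lambda_n,&\Delta_n=0.\end{cases}\tag{1.4}$$
Both distances in (1.4) are reversed with respect to (1.3). This is immaterial for quadratic kernels. For other kernels it raises a question: *how well does the extragradient method perform with a step that the reversed rule accepts?*

The question leads to a condition introduced by Sherman [12] in 2017. The kernel is *area convex* with constant $L$ if
$$\Delta(x,y,z)\le L\Big(f(x)+f(y)+f(z)-3f\Big(\frac{x+y+z}3\Big)\Big),\quad\forall x,y,z\in C.\tag{1.5}$$
Under (1.5), Sherman obtained the rate $O(1/n)$ for bilinear problems with a modification of Nesterov's dual extrapolation [11].

In 2021, Cohen, Sidford and Tian [3] asked whether such modifications are necessary. They recovered Sherman's rate with the unmodified methods for box-simplex games, and left open the gap between the scope of their analysis and his [3, footnote 4]. In 2023, Jambulapati and Tian [7] proved the rate $O(1/n)$ under a condition weaker than both (1.3) and (1.5), again for a modified method.

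In this paper we treat skew affine operators with area-convex kernels. We first show that (1.4) accepts every step $\lambda\le\mu/((1+\mu)L)$, so the two questions meet. We then prove the following, with the constants of the problem normalized as in Section 2.

1. For any $\lambda_0$ and $\mu$, the method with rule (1.4) can cycle in the plane, with averages converging to a non-solution (Theorem 3.5).
2. A small constant step $\lambda$ leaves a worst-case error of order $\lambda^2$, and the best constant step gives the rate $n^{-2/3}$, both up to logarithmic factors (Theorem 3.6).
3. If $C=\operatorname{dom}f$, the gap tends to zero for every fixed step, and its dimension-free worst case has exact order $1/\log n$ (Theorem 3.9).

We study the iteration $x_{n+1}=z_n$. The hybrid projection of [8] is not analyzed here, although its descent lemma is affected (Remark 3.10).

## 2. Preliminaries

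Let $f:E\to(-\infty,+\infty]$ be a strongly coercive Legendre function [1], and let $U=\operatorname{int}(\operatorname{dom}f)$. For $x\in U$, write
$$D(y,x)=D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

**Assumption 2.1.** The set $C\subset\operatorname{dom}f$ is closed and convex, $x_0\in C\cap U$, and:

(A1) $G(x,y)=\langle Ax,y-x\rangle$, where $A:E\to E^*$ is continuous and affine, with $\langle Ax-Ay,x-y\rangle=0$ for all $x,y$;

(A2) inequality (1.5) holds with some $L>0$;

(A3) $D(\cdot,x_0)\le\Theta$ on $C$, and $|G|\le\Gamma$ on $C\times C$.

A problem is *normalized* if this holds with $L=\Theta=\Gamma=1$. By (A1), $G$ is affine in each variable and $G(x,y)=-G(y,x)$. The function
$$\operatorname{Gap}(w)=\sup_{u\in C}G(u,w),\quad w\in C,$$
is nonnegative and vanishes exactly at the solutions of (1.1).

The right side of (1.5) is unchanged if $f$ is replaced by $D(\cdot,w)$. Hence, as observed in [7],
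$$\Delta(x,y,z)\le L\big(D(x,w)+D(y,w)+D(z,w)\big),\quad w\in C\cap U.\tag{2.1}$$

The minimizers in (1.2) exist by coercivity. By the sum rule, $f$ has a subgradient at each of them, so they lie in $U$ and are unique. Optimality and the three-point identity give, for $u\in C$,
$$\lambda_n\big(G(y_n,z_n)-G(y_n,u)\big)\le D(u,x_n)-D(u,z_n)-D(z_n,x_n).\tag{2.2}$$
Adding the corresponding inequality for $y_n$, tested at $z_n$, yields
$$\lambda_nG(u,y_n)\le D(u,x_n)-D(u,z_n)+\lambda_n\Delta_n-D(y_n,x_n)-D(z_n,y_n).\tag{2.3}$$
With $u=y_n$ this becomes
$$0\le D(y_n,z_n)+D(z_n,y_n)\le\lambda_n\Delta_n.\tag{2.4}$$

**Remark 2.2.** For $a,b>0$, replacing $(f,A,\lambda_n)$ by $(af,bA,a\lambda_n/b)$ preserves (1.2) and (1.4). It replaces $(L,\Theta,\Gamma,\operatorname{Gap})$ by $(bL/a,\ a\Theta,\ b\Gamma,\ b\operatorname{Gap})$.

Our kernels are constructed on $\mathbb C^d$ with its real inner product. The letter $i$ always denotes the imaginary unit.

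**Definition 2.3.** A strongly convex $C^\infty$ function $q:\mathbb C^d\to\mathbb R$ is *admissible* if
$$2|\langle ih,k\rangle|\le q''(u)[h,h]+q''(u)[k,k],\quad\forall u,h,k.$$

The function $\frac12|\cdot|^2$ is admissible. Admissibility is preserved by convex combinations, direct sums and the addition of affine functions. For $d=1$, the displayed inequality follows from convexity and $\det q''\ge1$.

The next lemma is Sherman's second-order criterion [12]. We include a proof to fix the constant.

**Lemma 2.4.** *If $f$ is admissible and $Au=-i(u-p)$, then (1.5) holds with $L=3\sqrt3$.*

*Proof.* Map an equilateral triangle of height one affinely onto the triangle $xyz$. Let $h,k$ be the images of an orthonormal basis under the linear part, and put $\gamma=|\langle ih,k\rangle|$. Then $|\Delta(x,y,z)|=2\gamma/\sqrt3$.

Let $F$ be the pullback of $f$ minus its affine interpolant at the vertices. Its Laplacian is at least $2\gamma$, and $F\le0$ on the boundary. The product $\Pi$ of the barycentric coordinates has Laplacian $-1$ and vanishes on the boundary. By the maximum principle, $F+2\gamma\Pi\le0$. At the centroid this gives $-3F\ge2\gamma/9=|\Delta|/(3\sqrt3)$. □

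**Lemma 2.5.** *There is an absolute constant $K\ge1$ with the following property. For each $\varepsilon\in(0,\frac12)$ and each real line $\Lambda\subset\mathbb C$ through $0$, there is an admissible $Q$ with $Q(0)=0$, $\nabla Q(0)=0$ and*
$$Q(u)\le K\big(\varepsilon+\operatorname{dist}(u,\Lambda)\log(1/\varepsilon)\big),\quad|u|\le4.$$

*Proof.* Use orthonormal coordinates $(t,s)$ with $\Lambda=\{s=0\}$. Put $\rho(s)=\sqrt{\varepsilon^2+s^2}$ and $b(t)=\sqrt{1+t^2}-1$. Define $\Psi$ by $\Psi''=1/\rho$ and $\Psi(0)=\Psi'(0)=0$. The function $Q_0=\rho(s)b(t)+300\Psi(s)$ satisfies
$$\partial_t^2Q_0=\rho b''>0,\qquad\partial_s^2Q_0\ge300/\rho,\qquad|\partial_s\partial_tQ_0|\le1.$$
Thus $Q_0''\succeq-I$ everywhere. For $|t|\le5$ we have $b''>1/133$, so there $Q_0''$ is positive definite with determinant at least one.

Choose a smooth convex nondecreasing $\chi$ with $\chi=0$ on $(-\infty,16]$ and $\chi'\ge1$ on $[25,\infty)$. The convex function $\chi(|u|^2)$ has Hessian at least $2I$ for $|u|\ge5$. Hence $Q=Q_0+\chi(|u|^2)$ is admissible. For $|u|\le4$,
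$$Q\le4(\varepsilon+|s|)+300|s|\operatorname{arsinh}(4/\varepsilon).\qquad\square$$

A *datum* consists of a point $w_a$, a value $\varphi_a$, a slope $g_a$, and an admissible function $Q_a$ with $Q_a(0)=0$ and $\nabla Q_a(0)=0$. Its *slack* towards another datum $b$ is
$$\varphi_b-\varphi_a-\langle g_a,w_b-w_a\rangle-Q_a(w_b-w_a).$$
A finite family of data is *strict* if all slacks with $a\ne b$ are positive.

Worst-case kernels were obtained by interpolation in [5]. To keep area convexity, we interpolate with the regularized maximum [4, Chapter I].

**Lemma 2.6.** *For a strict family, put $q_a(u)=\varphi_a+\langle g_a,u-w_a\rangle+Q_a(u-w_a)$. There is an admissible $f\le1+\max_aq_a$ with $f(w_a)=\varphi_a$ and $\nabla f(w_a)=g_a$ for all $a$.*

*Proof.* Let $\sigma\in(0,1]$ be a lower bound for the slacks. Convolve $\max_at_a$ in each variable with a smooth even probability density supported in $(-\sigma/3,\sigma/3)$. The result $M$ is smooth and convex, and its partial derivatives are nonnegative with sum one. Also $M(t)\le1+\max_at_a$, and $M(t)=t_a$ whenever $t_a\ge t_b+2\sigma/3$ for all $b\ne a$.

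Set $f=M((q_a)_a)$. Then $f''\succeq\sum_a(\partial_aM)\,q_a''$, so $f$ is admissible. Moreover, $f=q_a$ near $w_a$. □

## 3. Main Results

Assumption 2.1 is in force throughout this section.

**Algorithm 3.1.** Choose $\lambda_0>0$. For $n\ge0$, compute $y_n,z_n$ by (1.2) and set $x_{n+1}=z_n$. The steps are either constant or given by (1.4). The output is $\bar y_n=\frac1n\sum_{k=0}^{n-1}y_k$.

For a constant step $\lambda$, let $e_n(\lambda)$ be the supremum of $\operatorname{Gap}(\bar y_n)$ over all normalized problems. Let $e_n^*(\lambda)$ be the supremum over those with $C=\operatorname{dom}f$.

**Lemma 3.2.** *If $\lambda_0L\le\mu/(1+\mu)$, then rule (1.4) gives $\lambda_n=\lambda_0$ for all $n$.*

*Proof.* Suppose $\lambda_n=\lambda_0$. By (2.1) with $w=y_n$ and by (2.4),
$$\Delta_n\le LD(x_n,y_n)+\lambda_0L\Delta_n .$$
Hence $0\le\lambda_0\Delta_n\le\mu D(x_n,y_n)$, and $\lambda_{n+1}=\lambda_0$. □

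**Lemma 3.3.** *Let the step $\lambda$ be constant, with $h=\lambda L\le\frac14$, and put $J=\lceil\log_2(1/h)\rceil$. Then*
$$\operatorname{Gap}(\bar y_n)\le\frac\Theta{\lambda n}+\frac{2h\Gamma}n+10h^2J\,\Gamma .$$

*Proof.* Taking $u=x_k$ in (2.2) gives $D(x_k,x_{k+1})\le\lambda(\Delta_k+G(x_{k+1},x_k))$. Apply (2.1) with $w=x_{k+1}$ and use (2.4). This yields $\Delta_k\le h(2\Delta_k+G(x_{k+1},x_k))$, so
$$\Delta_k\le2h\,G(x_{k+1},x_k).\tag{3.1}$$

Summing (2.2) with $u=x_j$ shows that $D(x_j,x_l)\le2\lambda\Gamma(l-j)$ for $j\le l$. By (2.1) with $w=x_l$, for $j\le k\le l$,
$$G(x_k,x_j)+G(x_l,x_k)-G(x_l,x_j)=\Delta(x_j,x_k,x_l)\le4h\Gamma(l-j).$$
Halving the interval and using induction on $r$, we obtain
$$\sum_{k=j}^{l-1}G(x_{k+1},x_k)\le G(x_l,x_j)+4h\Gamma r(l-j),\quad1\le l-j\le2^r.$$

Split the first $n$ steps into at most $hn+1$ blocks of length at most $2^J$. It follows that
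$$\sum_{k<n}G(x_{k+1},x_k)\le\Gamma(1+5hJn).$$
Finally, (2.3) gives $\operatorname{Gap}(\bar y_n)\le\Theta/(\lambda n)+\frac1n\sum_{k<n}\Delta_k$. Now use (3.1). □

We next construct a cycle. For small $\lambda>0$, put
$$\ell=\log\frac1\lambda,\quad\delta=\frac\lambda{20K\ell},\quad m=\Big\lceil\frac{20K\ell}\lambda\Big\rceil,\quad N=4(m+1),\quad R=\lambda\Big(m+\frac{1+\delta}2\Big).$$
If $\lambda$ is small enough, then
$$20K\ell\le R\le21K\ell,\qquad4R\le\lambda N\le5R,\qquad\log(2N)\le2\ell.\tag{3.2}$$

**Lemma 3.4.** *Let $\lambda$ be sufficiently small, and let $\nu=0$ or $\nu=\lambda\delta(2+i)/100$. There are $p\in\mathbb C$ and a strict family of $2N$ data in $\mathbb C$, with points $x_k,y_k$ and respective slopes $\xi_k,\eta_k$ for $0\le k<N$, such that:*

(a) *$\eta_k=\xi_k+i\lambda(x_k-p)$ and $\xi_{k+1}=\xi_k+i\lambda(y_k-p)$, where $\xi_N:=\xi_0+\nu$;*

(b) *the convex hull of the points contains the disc of radius $\frac12$ about $p$ and lies in the disc of radius $\frac32$ about $p$, and $x_0$ maximizes $\langle2+i,\cdot\rangle$ on it;*

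(c) *$|\varphi_a|\le1$, $|g_a|\le2R$, and $Q_a(u)\le R$ for $|u|\le4$.*

*Proof. Step 1: one jump.* Put
$$x=1-i,\quad y=1+\delta,\quad z=1+i,\quad\xi^\pm=R\pm\tfrac{i\lambda(1+\delta)}2,\quad\eta=\xi^-+i\lambda x.$$
Then $\xi^+=\xi^-+i\lambda y$. Give the four points $i^jz$ the value $0$. Give the four points $i^jy$ the value $v=R\delta-\lambda(1-\delta)/2$, which satisfies $|v|\le\lambda$.

Attach the slopes $\xi^-,\eta,\xi^+$ to $x,y,z$. The quantities $\varphi_b-\varphi_a-\langle g_a,w_b-w_a\rangle$ are as follows.

| | $w_b=x$ | $w_b=y$ | $w_b=z$ |
|---|---|---|---|
| $w_a=x$ | $0$ | $\lambda\delta$ | $\lambda(1+\delta)$ |
| $w_a=y$ | $\lambda$ | $0$ | $\lambda\delta$ |
| $w_a=z$ | $\lambda(1+\delta)$ | $\lambda\delta$ | $0$ |

The other five points have real part at most zero, and for them the same quantity is at least $R-4\lambda$.

In each row, choose $Q_a$ by Lemma 2.5 with $\varepsilon=\lambda^3$, taking $\Lambda$ parallel to the side whose entry is $\lambda\delta$. That side has length at least one and the triangle $xyz$ has area $\delta$, so the third vertex is within $2\delta$ of its line. The slacks are therefore bounded below by
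$$\lambda\delta-K\lambda^3,\qquad\lambda-K\lambda^3-6K\ell\delta,\qquad R-4\lambda-K\lambda^3-12K\ell,$$
respectively. For small $\lambda$, all three exceed $\lambda\delta/2$. The same holds after rotation by powers of $i$.

*Step 2: a closed path.* Put $X_k=Y_k=z$ for $0\le k<m$, and $X_m=z=ix$, $Y_m=iy$. Extend by $X_{k+m+1}=iX_k$ and $Y_{k+m+1}=iY_k$. For $\tau\ge0$ and $p\in\mathbb C$, start from $\xi_0=\xi^+$ and define
$$x_k=X_k+\tau\xi_k,\quad\eta_k=\xi_k+i\lambda(x_k-p),\quad y_k=Y_k+\tau\eta_k,\quad\xi_{k+1}=\xi_k+i\lambda(y_k-p).$$

First let $\tau=p=0$. Then $\xi_m=\xi^++m\lambda(i-1)=i\xi^-$, $\eta_m=i\eta$ and $\xi_{m+1}=i\xi^+$. Hence $\xi_N=\xi_0$.

Every slope occurring at $z$ is a convex combination of $\xi^+$ and $i\xi^-$. Assign to it the same combination of the corresponding functions from Step 1, and do likewise at the other corners. The slack is affine in $(g_a,Q_a)$. Thus every slack between different points is at least $\lambda\delta/2$. These functions $Q_a$ now remain fixed.

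*Step 3: perturbation.* For $\tau=0$ we have $\xi_N=\xi_0-i\lambda Np$. Since $\xi_N$ is affine in $p$, the equation $\xi_N=\xi_0+\nu$ has a solution $p(\tau)$, continuous for small $\tau$, with $p(0)=i\nu/(\lambda N)$. Passing from $p=0$ to $p(0)$ moves each slope by at most $|\nu|$. It therefore changes each slack by at most $3|\nu|<\lambda\delta/4$.

For $\tau>0$, each datum has a point $W+\tau g$, where $W$ is one of the eight original points and $g$ is its slope. Give it the value of $W$ plus $\tau|g|^2/2$. Slacks between data with different $W$ remain positive for small $\tau$. For equal $W$, the slack is
$$\tfrac\tau2|g_b-g_a|^2-Q_a\big(\tau(g_b-g_a)\big)=\big(\tfrac\tau2-O(\tau^2)\big)|g_b-g_a|^2 .$$
It remains to check that $g_a\ne g_b$. At $\tau=0$, the only coincidences are $\eta_k=\xi_{k+1}$ when $X_k=Y_k$. For those $k$ and $\tau>0$,
$$\xi_{k+1}-\eta_k=-\tau\lambda^2(x_k-p)\ne0.$$
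Thus the family is strict for small $\tau>0$.

Among the eight original points, $z$ is the unique maximizer of $\langle2+i,\cdot\rangle$. Among the slopes at $z$, the unique maximizer is $\xi_0$, because $\langle2+i,i(z-p(0))\rangle<0$. So $x_0$ is the maximizer for small $\tau$. The other assertions follow from the construction and (3.2). □

**Theorem 3.5.** *For every $\lambda_0>0$ and $\mu\in(0,1)$, there is a normalized problem on a rectangle in $\mathbb R^2$, with a strongly convex $C^\infty$ kernel, such that Algorithm 3.1 with rule (1.4) has the following properties:*

(i) *$\lambda_n=\lambda_0$ for all $n$;*

(ii) *the sequences $\{x_n\}$ and $\{y_n\}$ are periodic, with $x_n\ne y_n$;*

(iii) *$\bar y_n$ converges to a point that does not solve (1.1).*

*Proof.* Apply Lemma 3.4 with $\nu\ne0$, take $f$ from Lemma 2.6, and put $Au=-i(u-p)$. Let $C$ be the smallest rectangle containing all the points whose sides are parallel or orthogonal to $2+i$.

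By (b), $|u-p|\le3/\sqrt2$ and $|u-w_a|\le4$ for $u\in C$. By (c), $f\le9R+2$ on $C$. Thus Assumption 2.1 holds with $L=3\sqrt3$, $\Theta=20R$ and $\Gamma=5$.

Use the constant step $\lambda$. By (a), the gradients of the objectives in (1.2) vanish at $y_k$ for $k<N$, and at $x_{k+1}$ for $k<N-1$. In the last subproblem, the gradient at $x_0$ is $-\nu$. By (b), $\nu$ is an outer normal to $C$ at $x_0$. Hence $x_N=x_0$ and the orbit is periodic. Strictness gives $x_k\ne y_k$.

For $w\in C$, property (b) gives
$$\operatorname{Gap}(w)=\max_{u\in C}\langle-i(u-p),w-p\rangle\ge\tfrac12|w-p|.\tag{3.3}$$
If $r$ is the remainder of $n$ modulo $N$, then (a) yields
$$i\lambda n(\bar y_n-p)=\lfloor n/N\rfloor\nu+\xi_r-\xi_0.$$
So $\bar y_n\to p+\nu/(i\lambda N)$, which is not a solution by (3.3). Moreover, by (3.2),
$$\operatorname{Gap}(\bar y_n)\ge\frac{|\nu|}{10R}-\frac{3R}{\lambda n}.\tag{3.4}$$

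Normalize by Remark 2.2 with $a=1/(20R)$ and $b=a/(3\sqrt3)$. The step becomes $\lambda'=3\sqrt3\lambda$. Choose $\lambda$ so small that $\lambda'\le\min\{\lambda_0,\mu/(1+\mu)\}$. By Lemma 3.2, rule (1.4) keeps the step $\lambda'$. A second scaling, with $a=1$ and $b=\lambda'/\lambda_0$, preserves normalization and changes the step to $\lambda_0$. □

**Theorem 3.6.** *There are absolute constants $c,c'>0$ such that, for all $n\ge2$ and $0<\lambda\le\frac14$,*
$$c\Big(\frac{\lambda^2}{\log^3(1/\lambda)}+\min\Big\{1,\frac1{\lambda n}\Big\}\Big)\le e_n(\lambda)\le c'\Big(\lambda^2\log\frac1\lambda+\frac1{\lambda n}\Big),\tag{3.5}$$
*while $e_n(\lambda)\ge c$ for $\lambda\ge\frac14$. Moreover,*
$$\frac{c}{n^{2/3}\log n}\le\inf_{\lambda>0}e_n(\lambda)\le\frac{c'(\log n)^{1/3}}{n^{2/3}}.\tag{3.6}$$
*The lower bounds already hold for problems on rectangles in $\mathbb R^2$.*

*Proof.* The upper bound in (3.5) follows from Lemma 3.3.

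The normalized form of (3.4) gives absolute constants $a_1,a_2,\lambda_*>0$ such that
$$e_n(\lambda)\ge\frac{a_1\lambda^2}{\log^3(1/\lambda)}-\frac{a_2}{\lambda n},\quad\lambda\le\lambda_* .$$
The elementary Example 5.1 gives $e_n(\lambda)\ge\frac14\min\{1,1/(\lambda n)\}$. If $\lambda n\ge1$, a fixed positive combination of these inequalities proves the lower bound in (3.5) for $\lambda\le\lambda_*$. If $\lambda n<1$, the second inequality suffices.

In particular, $\inf_ne_n(\lambda_*)>0$. Remark 2.2 gives $e_n(\lambda)\ge(\lambda_*/\lambda)e_n(\lambda_*)$ for $\lambda\ge\lambda_*$, which covers $\lambda_*\le\lambda\le12\sqrt3$. Example 5.2 covers all larger steps.

For the upper bound in (3.6), take $\lambda=\frac14(n\log n)^{-1/3}$. For the lower bound, it suffices to consider $\lambda\le\frac14$. Use the second term on the left of (3.5) when $\lambda\le n^{-1/3}\log n$. Otherwise use the first term, which increases with $\lambda$. □

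The cycle of Theorem 3.5 uses a normal vector to $C$. When $C=\operatorname{dom}f$, the iterates are interior points and this mechanism is unavailable.

**Lemma 3.7.** *If $C=\operatorname{dom}f$, then, for every constant step $\lambda>0$ and every $n\ge2$,*
$$\operatorname{Gap}(\bar y_n)\le\frac{7L\Theta+18\Gamma}{\log n}+\frac\Theta{\lambda n}.$$

*Proof.* Put $y(t)=y_{\lfloor t\rfloor}$ for $0\le t<n$, and $y(t)=x_0$ for all other real $t$. For $0\le t\le n$, define
$$r_t(u)=\int_0^tG(u,y(s))\,ds-\frac{D(u,x_0)}\lambda,\qquad H(t)=\sup_{u\in C}r_t(u).$$
Then $H(0)=0$, $H$ is $\Gamma$-Lipschitz, and $n\operatorname{Gap}(\bar y_n)\le H(n)+\Theta/\lambda$. We may assume $H(n)\ge0$.

Since the iterates are interior,
$$\nabla f(x_k)=\nabla f(x_0)-\lambda\sum_{l<k}Ay_l,\qquad\nabla f(y_k)=\nabla f(x_k)-\lambda Ax_k.$$
Thus $x_k$ maximizes $r_k$, and $y_k$ maximizes $r_k-G(x_k,\cdot)$. For $k\le t<k+1$ it follows that
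$$r_t(y(t))=r_k(y_k)\ge H(k)-\Gamma\ge H(t)-2\Gamma.\tag{3.7}$$

For $a>0$, put
$$\beta(a)=\int_{\mathbb R}G(y(t),y(t-a))\,dt.$$
The integrand vanishes when its two arguments agree, so $|\beta(a)|\le2n\Gamma\min\{a,1\}$. With $S=\sqrt n$, we estimate from both sides the quantity
$$I=\int_0^S\Big(\frac1a-\frac a{S^2}\Big)\beta(a)\,da .$$

*Lower estimate.* Let $B(a)=\int_0^a\beta$, where $a\le S$. By (3.7), for $a\le t<n$,
$$\int_0^aG(y(t),y(t-s))\,ds=r_t(y(t))-r_{t-a}(y(t))\ge H(t)-H(t-a)-2\Gamma.$$
The integral on the left is at least $-a\Gamma$ for $t\in[0,a)\cup[n,n+a)$, and it vanishes for $t\notin[0,n+a)$. Therefore
$$B(a)\ge\int_{n-a}^nH-\int_0^aH-2n\Gamma-2a^2\Gamma\ge aH(n)-5n\Gamma .$$
Also $|B(a)|\le n\Gamma a^2$ for $a\le1$. Integrating by parts and splitting at $a=1$, we obtain
$$I=\int_0^S\Big(\frac1{a^2}+\frac1{S^2}\Big)B(a)\,da\ge\tfrac12H(n)\log n-7n\Gamma.\tag{3.8}$$

*Upper estimate.* Let $Y_s(t)$ be the mean of $y$ over $[t-s/2,t+s/2]$, and put $F(s)=\int_{\mathbb R}D(Y_s(t),x_0)\,dt$. By Jensen's inequality, $0\le F\le n\Theta$.

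The centroid of $Y_s(t-s),Y_s(t),Y_s(t+s)$ is $Y_{3s}(t)$. Apply (1.5) to these three points and integrate in $t$. Since $G$ is affine in each variable and antisymmetric,
$$\int_0^\infty\frac1s\,\omega\Big(\frac as\Big)\beta(a)\,da\le3L\big(F(s)-F(3s)\big),$$
where $\omega(t)=2(1-|t-1|)_+-(1-|t-2|)_+$.

Integrate against $ds/s$ over $(s_0,S)$. The right side telescopes and is at most $3Ln\Theta\log3$. The bound on $\beta$ justifies Fubini's theorem and the limit $s_0\to0$. Hence
$$\int_0^{3S}W(a)\beta(a)\,da\le3Ln\Theta\log3,\qquad W(a)=\frac1a\int_{a/S}^3\omega .$$
For $a\le S$ we have $W(a)=1/a-a/S^2$. For $S\le a\le3S$ we have $|W(a)|\le2/(3a)$. Thus
$$I\le3Ln\Theta\log3+2n\Gamma.$$
Together with (3.8), this gives $H(n)\le n(7L\Theta+18\Gamma)/\log n$. □

For the matching lower bound, we couple the planar cycle with a triangular array of payoffs. The logarithm is the one familiar from triangular truncation [9].

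**Lemma 3.8.** *For every sufficiently small $\lambda$, there is $c(\lambda)>0$ such that $e_n^*(3\sqrt3\lambda)\ge c(\lambda)/\log n$ for all $n\ge2$. The bound is realized by finite-dimensional problems.*

*Proof.* Take the data of Lemma 3.4 with $\nu=0$, and extend them $N$-periodically. Let $\sigma\in(0,1]$ be a lower bound for the slacks between the $2N$ planar data, and put $\kappa=\sigma/10$.

For $0<r<1$, let $\mathfrak m_r$ be the positive measure on $(0,\pi)$ with density
$$\frac2\pi\sum_{d\ge1}r^d\sin d\theta=\frac2\pi\,\frac{r\sin\theta}{1-2r\cos\theta+r^2}.$$
Its mass is $\frac2\pi\log\frac{1+r}{1-r}$. For integers $d$, it satisfies $\int\sin(d\theta)\,d\mathfrak m_r=a_r(d)$, where $a_r(d)=\operatorname{sgn}(d)r^{|d|}$. Set
$$M=n+N,\quad r=1-\frac1N,\quad s=1-\frac1M,\quad\alpha=\frac\kappa{\log2N},\quad\varepsilon=\frac\kappa{\log2M}.$$
Let $V$ be the complex span of $v_k=e^{ik\theta}$, $0\le k<M$, in $L^2(\alpha\mathfrak m_r+\varepsilon\mathfrak m_s)$. Then
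$$|v_k|^2\le2\kappa,\qquad\langle iv_k,v_j\rangle=\alpha a_r(j-k)+\varepsilon a_s(j-k).\tag{3.9}$$

Put $\zeta_k=i\lambda\sum_{l=0}^{k-1}v_l$ and $\psi_k=-\lambda\alpha r^{k+1}/(1-r)$. For $0\le k<M$, lift the planar data to $\mathbb C\times V$ as follows:

- $\hat x_k=(x_k,v_k)$ has slope $(\xi_k,\zeta_k)$;
- $\hat y_k=(y_k,v_k)$ has slope $(\eta_k,\zeta_{k+1})$;
- in both cases, add $\psi_k$ to the planar value and use $Q_a\oplus\frac12|\cdot|^2$.

We claim that this family is strict. Consider the slack from a datum at time $k$ to one at time $j$. Write $k'=k$ if the first datum is $\hat x_k$, and $k'=k+1$ otherwise. The slack equals the planar slack plus
$$T(k)-T(j)-\tfrac12|v_j-v_k|^2,$$
where
$$T(j)=\langle\zeta_{k'},v_j\rangle-\psi_j=\lambda\alpha\sum_{l=-\infty}^{k'-1}a_r(j-l)+\lambda\varepsilon\sum_{l=0}^{k'-1}a_s(j-l).$$

The first sum is $Nr^q$, where $q=j-k'+1$ for $j\ge k'$ and $q=k'-j$ otherwise. Thus $q=1$ at $j=k$, and always $q\ge\max\{1,|j-k|\}$. The first term therefore contributes a nonnegative amount to $T(k)-T(j)$. If $|j-k|\ge N$, then by (3.2) it contributes at least
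$$\lambda\alpha N(r-r^N)\ge\lambda\alpha N/2\ge20\kappa.$$

The second sum is at most $\sum_{d=1}^{k'}s^d$, and at $j=k$ it equals $\sum_{d=1}^ks^d$. So the second term contributes at least $-\lambda\varepsilon\ge-\kappa$. Finally, $\frac12|v_j-v_k|^2\le4\kappa$.

If the two planar data differ, the slack is at least $\sigma-5\kappa>0$. If they agree, then $|j-k|\ge N$ and the slack is at least $15\kappa$. This proves the claim.

Let $\hat f$ be given by Lemma 2.6, let $P$ be the convex hull of the lifted points, and put $Au=-i(u-(p,0))$. For $\rho>0$, define
$$C=\{u:\operatorname{dist}(u,P)\le\rho\},\qquad f=\hat f+\rho-\sqrt{\rho^2-\operatorname{dist}(\cdot,P)^2}\quad\text{on }C,$$
with $f=+\infty$ elsewhere. The added term is convex, vanishes on $P$ together with its gradient, and has gradient blowing up at $\partial C$. Hence $f$ is Legendre with domain $C$, and (1.5) holds with $L=3\sqrt3$. The prescribed slopes show that the first $n$ steps of Algorithm 3.1 from $\hat x_0$ produce $\hat y_0,\dots,\hat y_{n-1}$.

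On $P$ we have $D(\cdot,\hat x_0)\le2+6R+\lambda\alpha N$ and $|G|\le3$. Choose $\rho$ so small that these bounds increase by at most one on $C$. Then $\Theta$ and $\Gamma$ do not depend on $n$.

Since $\nu=0$, the point $u=\frac1N\sum_{j=n}^{M-1}\hat y_j$ has planar component $p$. By (3.9),
$$\operatorname{Gap}(\bar y_n)\ge G(u,\bar y_n)=\frac1{nN}\sum_{k<n\le j<M}\langle iv_k,v_j\rangle\ge\varepsilon s^M\ge\frac\kappa{4\log(2n+2N)}.$$
Normalizing by Remark 2.2, with $b=a/(3\sqrt3)$ and $a$ independent of $n$, completes the proof. □

**Theorem 3.9.** *For every $\lambda>0$, there is $c(\lambda)>0$ such that*
$$\frac{c(\lambda)}{\log n}\le e_n^*(\lambda)\le\frac{25}{\log n}+\frac1{\lambda n},\quad n\ge2.$$
*Given $\mu\in(0,1)$, the lower bound is realized, with a constant depending also on $\mu$, by problems on which rule (1.4) with $\lambda_0=\lambda$ never changes the step.*

*Proof.* The upper bound is Lemma 3.7. For the lower bound, apply Lemma 3.8 with a sufficiently small normalized step $\lambda'\le\min\{\lambda,\mu/(1+\mu)\}$. By Lemma 3.2, rule (1.4) keeps this step. Now use Remark 2.2 with $a=1$ and $b=\lambda'/\lambda$. □

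**Remark 3.10.** When $\lambda_1=\lambda_0$, the estimate derived in [8, Lemma 3.2] reads
$$D(x^*,z_0)\le D(x^*,x_0)-(1-\mu)\big(D(y_0,x_0)+D(z_0,y_0)\big).$$
The problem in Theorem 3.5 is monotone and has the solution $p$. It also satisfies (1.3) for some constants, because $A$ is Lipschitz and $f$ is strongly convex. Applying the estimate at each point of the cycle and summing would give $x_k=y_k$, a contradiction. Thus the estimate does not hold in general with the order of arguments used in (1.4).

## 4. Application to Variational Inequalities and Bilinear Games

Under (A1), problem (1.1) is the variational inequality for $A$. If $A$ comes from a bilinear game on a product set, then $\operatorname{Gap}$ is the duality gap. Dual extrapolation [11] replaces (1.2) by
$$\begin{cases}x_k=\arg\min_C\{\lambda\sum_{l<k}G(y_l,\cdot)+D(\cdot,x_0)\},\\ y_k=\arg\min_C\{\lambda\sum_{l<k}G(y_l,\cdot)+\lambda G(x_k,\cdot)+D(\cdot,x_0)\},\end{cases}\tag{4.1}$$
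written here in the form that centres both steps at $x_0$.

**Corollary 4.1.** *Consider normalized problems and the output $\bar y_n$, with $n\ge2$.*

(a) *For each $n$ and each constant step, mirror prox has duality gap at least $c\,n^{-2/3}/\log n$ on some game with a biaffine payoff and an interval of strategies for each player. Here $c>0$ is absolute.*

(b) *For each fixed step, the worst-case gap of (4.1) over all dimensions has exact order $1/\log n$.*

*Proof.* In positively oriented orthonormal coordinates $(u,v)$ centred at $p$ and aligned with the rectangle, the operator $-i(\cdot-p)$ is $(v,-u)$. This is the operator of the game $\min_u\max_vuv$. Example 5.1 is a game with a linear payoff. Thus (a) follows from the proof of Theorem 3.6.

Lemma 3.7 used $C=\operatorname{dom}f$ only to obtain the two optimality properties in (4.1), so its bound holds for (4.1) in general. On the problems of Theorem 3.9 the two methods coincide. This proves (b). □

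Consequently, for general area-convex kernels, no choice of constant step lets the averages of mirror prox match the $O(1/n)$ rate of [7, 12]. In this sense the modifications discussed in [3] are necessary.

## 5. Examples

The following two examples, used in Theorem 3.6, treat very small and very large steps. In both, $f=\frac12|\cdot|^2$ on $\mathbb C$.

**Example 5.1.** Let $C=[0,1]^2$, $x_0=0$ and $A\equiv-a$, where $a=\min\{1,1/(2\lambda n)\}$. Here $\Delta=0$, and the problem is normalized. For $k<n$ we have $y_k=\lambda a(k+1)\le\frac12$. Hence
$$\operatorname{Gap}(\bar y_n)=a(1-\bar y_n)\ge\tfrac14\min\{1,1/(\lambda n)\}.$$

**Example 5.2.** Let $C=[-1,1]^2$, $x_0=1+i$, $p=(1+i)/2$, $Au=-i(u-p)$ and $\lambda\ge4$. For each vertex $w$, the coordinates of $i(w-p)$ have the signs of those of $iw$ and modulus at least $\frac12$. Thus $x+i\lambda(w-p)$ projects onto $iw$ for every $x\in C$.

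It follows that $y_k=ix_k$ and $x_{k+1}=-x_k$. So $\bar y_n$ is a real multiple of $i-1$ and is orthogonal to $p$. As in (3.3), $\operatorname{Gap}(\bar y_n)\ge1/(2\sqrt2)$.

Here $L=3\sqrt3$, $\Theta=4$ and $\Gamma=5$ are valid constants. Remark 2.2 with $a=\frac14$ and $b=1/(12\sqrt3)$ shows that $e_n(\lambda)\ge1/(24\sqrt6)$ for all $n$ and all $\lambda\ge12\sqrt3$.
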